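\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title{Insider Trading in Continuous Time with Dynamic Information\\ and a Bankruptcy Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
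\maketitle

\begin{abstract}
This paper studies a Kyle--Back market in which the insider observes the firm value, and the firm goes bankrupt publicly at the moment this value reaches zero. The firm value has constant elasticity of variance $\beta\in[0,1)$. The traded asset is a bond, and the prior is the one that gives the default time a Brownian first passage law. Allowing path dependent pricing rules and randomized semimartingale strategies, I show that $a)$ an equilibrium exists if and only if $\beta>0$, $b)$ an equilibrium with finite expected insider volume exists if and only if $\beta\ge 2/3$, and $c)$ at $\beta=2/3$ finite expected volume requires a strategy that is not absolutely continuous. The equilibria are explicit, and the least volume compatible with inconspicuous trading is found exactly. For harmonic pricing rules, the conditions in $a)$ and $b)$ remain necessary for every prior and every square integrable payoff that is positive on survival and zero on default. In particular, a bankruptcy barrier leaves Danilova's Brownian model, with positive Lipschitz volatility, without an equilibrium in this class.
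\end{abstract}

\section{Introduction}

In the models of Kyle \cite{K} and Back \cite{B}, the insider knows the payoff of the asset before trading starts. Back and Pedersen \cite{BP} and Danilova \cite{D} let her observe a Gaussian firm value as it evolves, and \cite{CCD0} treats a class of diffusion signals. In the conclusion of \cite{D}, Danilova proposes adding bankruptcy, triggered when the firm value hits a barrier. The trading horizon then becomes a function of the insider's own signal.

The equilibrium models with first passage default that I know of give the insider advance notice. In Campi and \c{C}etin \cite{CC} she knows the default time from the start. In Campi, \c{C}etin and Danilova \cite{CCD1,CCD2} she observes a Brownian firm value on an accelerated clock, so she sees the barrier being hit strictly before the firm defaults. The same device appears in \cite{CDFO}. Bridges arising in models with default have recently been linked to Schr\"odinger's problem in \cite{AC}.

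There is a reason for the advance notice. In these equilibria the total order is a Brownian motion in its own filtration and first reaches a fixed level at the default time. Section 2 of \cite{CCD2} shows that, for a standard Brownian firm value observed in real time, no absolutely continuous strategy produces such an order process.

In this paper the insider has \emph{no} advance notice. The firm value follows $dZ_t=Z_t^\beta dB^1_t$, so that $\beta=0$ is the Brownian case. I first consider a bond, and a default time with the same law as in \cite{CC}. This law determines the prior on $Z_0$. In that setting the obstruction of \cite{CCD2} extends to all path dependent pricing rules when $\beta=0$, but it disappears for \emph{every} $\beta>0$ (Theorem \ref{th:main}). The insider then earns as much as if she had known the default time all along.

The lack of advance notice shows instead in her trading volume. I prove a lower bound on the expected volume in any equilibrium, which is infinite for $0<\beta<2/3$ (Theorem \ref{th:vol}). For $\beta\ge2/3$ a pure Markovian strategy has the least volume among inconspicuous equilibria. At $\beta=2/3$ this strategy makes all its sales on a Lebesgue null set of times, and every absolutely continuous equilibrium strategy has infinite expected volume. Thus the singular strategies permitted by the characterization of optimality in \cite{D} can be indispensable.

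Finally, for the harmonic pricing rules with which \cite{D} constructs equilibria, neither threshold can be improved by changing the prior or by replacing the bond with a stock (Theorem \ref{th:gen}). For these rules, and positive Lipschitz volatility, the extension proposed in \cite{D} therefore has no equilibrium.

Several ingredients come from earlier work. The verification argument is that of \cite{B,D}, and the bond pricing rule is that of \cite{CC}. Reading the insider's profit as the value of a transport problem follows \cite{BCEL,ENV}. The market makers' beliefs are given by a beta kernel of the kind that Carmona, Petit and Yor \cite{CPY} use to intertwine Bessel processes. The Markovian couplings of Section \ref{s:vol} follow known recipes: the logarithmic derivative of the kernel as a drift \cite{PS}, and reflection \cite{AOW}. For $\beta<2/3$ that drift is not integrable against the kernel. The new step in the construction is to add a hidden state variable, the insider's own weighted inventory, which gives a strategy of bounded variation for every $\beta>0$.

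Section \ref{s:model} describes the market. Section \ref{s:ex} settles existence for the bond, and Section \ref{s:vol} deals with volume. General priors and payoffs are the subject of Section \ref{s:gen}, and Section \ref{s:concl} lists what remains open.

\section{The Model Setup}\label{s:model}

Let $B^1,B^2$ be standard Brownian motions, $v$ a positive random variable and $U$ a uniform random variable, all independent. Let $(\cF_t)$ be the usual augmentation of the filtration they generate, with $v$ and $U$ known at time $0$. Fix $\beta\in[0,1)$. The firm value solves
\[
dZ_t=Z_t^{\beta}\,dB^1_t,\qquad Z_0=v,
\]
until the bankruptcy time $\tau=\inf\{t:Z_t=0\}$, and stays at zero afterwards. The market closes at $T=\tau\wedge1$, when the asset pays $V$. Except in Section \ref{s:gen}, the asset is a bond:
\[
V=\one_{\{\tau>1\}}.
\]
There are three kinds of traders.
\begin{itemize}
\item \emph{Noise traders} submit the cumulative order $B^2$.
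\item \emph{The insider} has the filtration $(\cF_t)$ and submits the cumulative order $\theta$. She may use $U$ to randomize. Her strategy is \emph{pure} if it is adapted to the filtration of $(Z,B^2)$.
\item \emph{Market makers} observe $Y=\theta+B^2$ and the bankruptcy. Their filtration $(\cF^M_t)$ is the usual augmentation of the one generated by $Y_t$ and $\one_{\{\tau\le t\}}$.
\end{itemize}

\begin{definition}\label{d:rule}
A \emph{pricing rule} is a Borel function $\Pi(t,\omega)$ of $t\in[0,1)$ and a c\`adl\`ag path $\omega$ on $[0,1]$ which depends only on $\omega_{[0,t]}$, is bounded in $t$ for each $\omega$, and satisfies $\E\int_0^1\Pi(t,B^2)^2dt<\infty$. The price is $P_t=\Pi(t,Y)$ for $t<T$.
\end{definition}

\begin{definition}
Let $\theta$ be an $(\cF_t)$-semimartingale stopped at $T$, with $\theta_0=0$ and $\Delta\theta_T=0$. Suppose that either $\theta$ is continuous with bounded variation, or $P$ agrees on $[0,T)$ with an $(\cF_t)$-semimartingale. The final wealth of the insider is
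\begin{equation}\label{wealth}
W^\theta=V\theta_T-\int_0^TP_{t-}\,d\theta_t-[P,\theta]_T ,
\end{equation}
which in the first case is read as $\int_0^T(V-P_t)\,d\theta_t$. The strategy is \emph{admissible} if
\[
\E\Big[|W^\theta|+\sup_t\theta_t^2+\int_0^TP_t^2\,dt\Big]<\infty .
\]
Its \emph{expected volume} is $\Vol(\theta)=\E\int_0^T|d\theta_t|\in[0,\infty]$.
\end{definition}

Formula \eqref{wealth} is the wealth of \cite{B,D} after integration by parts.

\begin{definition}
An \emph{equilibrium} is a pricing rule and an admissible strategy $\theta$ such that:
\begin{enumerate}
\item $P$ agrees on $[0,T)$ with the c\`adl\`ag martingale $\bar P_t=\E[V|\cF^M_t]$;
\item $\theta$ maximizes $\E[W^\theta]$ over admissible strategies.
\end{enumerate}
It is \emph{inconspicuous} if $Y$ is an $(\cF^M_t)$-Brownian motion.
\end{definition}

The following subclass of pricing rules is used for the construction and in Section \ref{s:gen}.

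\begin{definition}
A pricing rule is \emph{harmonic} if $P_t=H(\xi_t,t)$ with $\xi_t=\int_0^tw(s)\,dY_s$ and $H=\psi_y$. Here $w$ is a positive, nondecreasing, left-continuous step function, and $\psi$ is continuous on $\RR\times[0,1]$. For $t<1$ it is required that $\psi_{yy}>0$ and $\psi_t+\frac12w^2\psi_{yy}=0$ in the classical sense, with one-sided time derivatives at the jumps of $w$.
\end{definition}

\begin{remark}
The rules in Propositions 3.1 and 4.1 of \cite{D} are harmonic. Take $\psi(y,t)=\int_0^yH(z,t)\,dz-\frac12\int_0^tw^2(s)H_y(0,s)\,ds$, and note that $H_y>0$ for $t<1$ by the strong maximum principle.
\end{remark}

For a harmonic rule, apply It\^o's formula to $\psi(\xi_t,t)$ and use
\[
d[P,\theta]=wH_y\,(d[\theta]^c+d[\theta,B^2])+\Delta P\,\Delta\theta .
\]
As in \cite{B,D}, this gives for $t\le T$
\begin{equation}\label{ito}
\int_0^twP_{s-}\,d\theta_s+\int_0^tw\,d[P,\theta]_s=\psi(\xi_t,t)-\psi(0,0)-\int_0^twP_s\,dB^2_s+K_t,
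\end{equation}
where
\[
K_t=\frac12\int_0^tw^2H_y\,d[\theta]^c+\sum_{s\le t}\big\{H(\xi_s,s)\Delta\xi_s-\psi(\xi_s,s)+\psi(\xi_{s-},s)\big\}.
\]
The case $t=1$ follows by taking limits. By strict convexity $K$ is nondecreasing, and $K_T=0$ exactly when $\theta$ is continuous with bounded variation.

It is convenient to measure the firm value by $R=Z^{1-\beta}/(1-\beta)$. Before $\tau$,
\begin{equation}\label{R}
dR_t=dB^1_t-\frac{a}{R_t}\,dt,\qquad a=\frac{\beta}{2(1-\beta)} .
\end{equation}
Thus $\beta=0$ corresponds to $a=0$, and $\beta=2/3$ to $a=1$. The process $R$ is a Bessel process of dimension $1-2a$. Started from $r$, it reaches zero at a time distributed as $r^2/(2\gamma_{a+1/2})$, where $\gamma_\nu$ is a standard gamma variable of shape $\nu$ (see \cite{GY}). Writing $G_a(y)=\PP(\gamma_{a+1/2}\ge y)$, we have
\begin{equation}\label{hit}
\PP(\tau\le t+s\,|\,\cF_t)=G_a\big(R_t^2/2s\big)\quad\text{on }\{t<\tau\}.
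\end{equation}

For $a>0$ let $S$ have the density $c(1-s^2)^{a-1}$ on $(0,1)$, where $c$ is the normalizing constant. For $a=0$ let $S=1$. Denote by $\Lambda(x,dr)$ the law of $x/S$. For $a>0$ it has the density
\[
\Lambda(x,r)=c\,x\,r^{-2a}(r^2-x^2)^{a-1},\qquad r>x .
\]

\begin{lemma}\label{l:mix}
Let $x>0$ and $s_0>0$. A probability measure $\pi$ on $(0,\infty)$ satisfies
\[
\int G_a(r^2/2s)\,\pi(dr)=G_0(x^2/2s)\quad\text{for all }s\in(0,s_0)
\]
if and only if $\pi=\Lambda(x,\cdot)$.
\end{lemma}

\begin{proof}
For $a>0$ the variable $S^2$ is beta distributed with parameters $(\frac12,a)$. Hence the independent product $S^2\gamma_{a+1/2}$ has the law of $\gamma_{1/2}$, which is also true for $a=0$. So $\Lambda(x,\cdot)$ satisfies the identity. Conversely, differentiating in $s$ determines $\int r^{2a+1}e^{-r^2/2s}\pi(dr)$ on an interval. Uniqueness of Laplace transforms then determines $\pi$.
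\end{proof}

\begin{assumption}\label{ass}
The law of $R_0$ is $\Lambda(x_0,\cdot)$ for some $x_0>0$.
\end{assumption}

\begin{remark}
By Lemma \ref{l:mix}, this says exactly that $\tau$ has the law of the first passage time of a Brownian motion to $-x_0$, as in \cite{CC,CCD1}. For $\beta>0$ the prior is heavy tailed, and for $\beta=2/3$ it is a Pareto law. For $\beta=0$ it is a point mass. Other priors are considered in Section \ref{s:gen}.
\end{remark}

\section{Existence of Equilibrium}\label{s:ex}

Let $\Phi$ be the standard normal distribution function, and put
\[
\psi^*(y,t)=\E|x_0+y+B^2_{1-t}|,\qquad H^*(y,t)=\psi^*_y(y,t)=2\Phi\Big(\frac{x_0+y}{\sqrt{1-t}}\Big)-1 .
\]
With $w\equiv1$ this is a harmonic pricing rule.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, the bond market has an equilibrium if and only if $\beta>0$. For $\beta>0$, the rule $H^*$ and the randomized, absolutely continuous strategy of Lemma \ref{l:key} form an inconspicuous equilibrium. Moreover, in every equilibrium:
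\begin{enumerate}
\item the expected profit of the insider is $\cV=x_0\PP(\tau\le1)$;
\item $P_t=H^*(I_t,t)$ for $t<T$, where $I$ is a Brownian motion and $T=\inf\{t:I_t=-x_0\}\wedge1$;
\item on $\{t<T\}$, the conditional law of $R_t$ given $\cF^M_t$ is $\Lambda(x_0+I_t,\cdot)$.
\end{enumerate}
\end{theorem}

So $x_0+I_t$ is the lowest value of $R_t$ that the market considers possible, and it reaches zero together with the firm value. The proof has three parts: a criterion for equilibrium, the construction of a strategy that meets it, and the analysis of an arbitrary equilibrium.

Call $\theta$ a \emph{bridge strategy} if it is continuous with bounded variation, $Y$ is a Brownian motion on $[0,1]$ in its own filtration, and $T=\inf\{t:Y_t=-x_0\}\wedge1$.

\begin{proposition}\label{p:ver}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item Let $I$ be a Brownian motion in a filtration for which $T$ is a stopping time. Then $\E[VI_T]\le\cV$, with equality if and only if $T=\inf\{t:I_t=-x_0\}\wedge1$.
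\item The rule $H^*$ and any bridge strategy form an inconspicuous equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the random function
\[
\Gamma(y)=\psi^*(y,T)-\psi^*(-x_0,T)-V(x_0+y).
\]
On $\{\tau>1\}$ it equals $|x_0+y|-(x_0+y)$. On $\{\tau<1\}$ it is nonnegative and vanishes only at $y=-x_0$. By optional stopping $\E[\psi^*(I_T,T)]=\psi^*(0,0)$, so
\[
\E[VI_T]=\cV'-\E[\Gamma(I_T)],\qquad \cV'=\psi^*(0,0)-\E[\psi^*(-x_0,T)+x_0V].
\]
The constant $\cV'$ depends only on the law of $\tau$. When $\tau$ is the first passage time of $I$ to $-x_0$, we have $\Gamma(I_T)=0$ and $\E[VI_T]=\E[I_T]+x_0\PP(\tau\le1)=\cV$. Hence $\cV'=\cV$.

If $\Gamma(I_T)=0$ almost surely, then $\inf\{t:I_t=-x_0\}\wedge1\le T$. The two sides have the same law, so they are equal. This proves the first claim.

Since $B^2$ is independent of $(V,T)$, we have $\E[VB^2_T]=0$. Against $H^*$, identity \eqref{ito} therefore gives
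\[
\E[W^\theta]=\cV-\E[\Gamma(Y_T)+K_T]
\]
for every admissible $\theta$. A bridge strategy is admissible and has $\Gamma(Y_T)=K_T=0$, so it is optimal. For such a strategy $(\cF^M_t)$ is the filtration of $Y$, and the reflection principle gives $\bar P_t=H^*(Y_t,t)$ for $t<T$.
\end{proof}

The bound $\cV$ against $H^*$ holds, with the same proof, for an insider who knows $\tau$ at time $0$.

I now construct a bridge strategy for $a>0$. Fix $n\ge1$. Here $n=1$ would do, but large $n$ is needed in Section \ref{s:vol}. Define
\[
u(x,r,\eta)=\eta+\log\frac{r^2-x^2}{x^2},\qquad k(u)=\frac{2}{\pi n}\cos^2\frac un\quad\text{for }|u|<\frac{\pi n}{2}.
\]
On $\cO=\{0<x<r,\ |u|<\pi n/2\}$ let $p(x,r,\eta)=\Lambda(x,r)k(u)$, and let $p=0$ elsewhere. For each $x>0$ this is a probability density in $(r,\eta)$, under which $u$ is independent of $r$ and has density $k$. The computation in Appendix \ref{app} shows that on $\cO$
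\begin{equation}\label{pde}
\frac12p_{xx}+\frac1x\,p_{x\eta}=\frac12p_{rr}+\Big(\frac{ap}{r}\Big)_r .
\end{equation}
The trading rate is $\alpha=p_x/p$, that is,
\begin{equation}\label{alpha}
\alpha=\alpha_0(x,r)+\frac{4r^2}{n\,x(r^2-x^2)}\tan\frac un,\qquad \alpha_0(x,r)=\frac1x-\frac{2(a-1)x}{r^2-x^2}.
\end{equation}

\begin{lemma}\label{l:key}
Let $a>0$ and let Assumption \ref{ass} hold. Use $U$ to choose $\eta_0$ so that $u(x_0,R_0,\eta_0)$ has density $k$ and is independent of $R_0$. Then the system
\begin{equation}\label{sys}
dX_t=dB^2_t+\alpha_t\,dt,\qquad d\eta_t=\frac{\alpha_t}{X_t}\,dt,\qquad \alpha_t=\alpha(X_t,R_t,\eta_t),\qquad X_0=x_0,
\end{equation}
has a unique solution with $(X,R,\eta)\in\cO$ on $[0,\tau)$. For every $t$,
\begin{equation}\label{law}
\PP\big(X_{[0,t]}\in d\omega,\ R_t\in dr,\ \eta_t\in d\eta,\ t<\tau\big)=\one_{\{\min\omega>0\}}\,\mathbb W(d\omega)\,p(\omega_t,r,\eta)\,dr\,d\eta,
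\end{equation}
where $\mathbb W$ is the law on $[0,t]$ of a Brownian motion started at $x_0$. Moreover, $\theta^*_t=\int_0^{t\wedge T}\alpha_s\,ds$ is a bridge strategy.
\end{lemma}

Note that $d\eta=d\theta^*/X$, so $\eta$ is a weighted inventory of the insider.

\begin{proof}
\emph{Step 1: the solution lives until $\tau$.} Since $\alpha$ is smooth on $\cO$, there is a unique adapted solution up to the time $e\le\tau$ by which $(X,R,\eta)$ has left every compact subset of $\cO$. Write $u_t=u(X_t,R_t,\eta_t)$ and
\[
\chi_t=\int_0^t\frac{ds}{X_s^2},\qquad N_t=\exp\Big(\int_0^t\frac{dB^2_s}{X_s}-\frac{\chi_t}2\Big).
\]
It\^o's formula gives $d\log X=d\log N+d\eta$. Therefore
\begin{equation}\label{N}
X_t=x_0e^{\eta_t-\eta_0}N_t,\qquad \frac{R_t^2-X_t^2}{X_t}=x_0e^{u_t-\eta_0}N_t .
\end{equation}

Work on the event $\{e<\tau\}$, where $R$ stays in a compact subset of $(0,\infty)$ on $[0,e]$. The positive local martingale $N$ has bounded paths on $[0,e)$, and $u$ is bounded. The second identity in \eqref{N} then keeps $X$ away from zero. Hence $\chi_{e-}<\infty$, so $N$ stays away from zero, and so does $R^2-X^2$. Thus $(X,R)$ stays in a compact subset of $\{0<x<r\}$.

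It remains to control $u$. Put $\Sigma=u_x^2+u_r^2$. Appendix \ref{app} shows that $u_x(u_x+1/x)=\Sigma/2$. Since $\alpha=\alpha_0+u_xk'/k$, it follows that
\[
du_t=u_x\,dB^2_t+u_r\,dB^1_t+\Big(\rho-\frac{\Sigma}{n}\tan\frac{u_t}{n}\Big)dt,
\]
where $\rho$ and $\Sigma>0$ are continuous functions of $(x,r)$ alone. The drift of the nonnegative process $-\log\cos(u_t/n)$ is
\[
\frac{\Sigma}{2n^2}\Big(1-\tan^2\frac{u_t}n\Big)+\frac\rho n\tan\frac{u_t}n\ \le\ \frac{\Sigma}{2n^2}+\frac{\rho^2}{2\Sigma}.
\]
On $\{e<\tau\}$ this drift is bounded above. The local martingale part is therefore bounded below, so it converges as $t\uparrow e$. Hence $-\log\cos(u_t/n)$ is bounded, and $(X,R,\eta)$ stays in a compact subset of $\cO$. This contradicts the definition of $e$, so $e=\tau$ almost surely.

\emph{Step 2: proof of \eqref{law}, by reversing $R$ in time.} Fix $t$. Let $\QQ$ be the $\sigma$-finite measure under which $(R_0,\eta_0)$ is distributed as Lebesgue measure, and $X-x_0$ and $R-R_0$ are independent Brownian motions. Under $\QQ$ define $\eta$ by the ordinary differential equation in \eqref{sys}. Let $E$ be the event that $(X,R,\eta)$ stays in $\cO$ on $[0,t]$.

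Apply Girsanov's theorem up to the exit times from compact subsets of $\cO$. It shows that the $\PP$-law of $(X_{[0,t]},R_{[0,t]},\eta_0)$, restricted to $\{t<\tau\}$, is $\one_E\cD\cdot\QQ$, where
\[
\cD=p(x_0,R_0,\eta_0)\exp\Big(\int_0^t\alpha\,dX-\int_0^t\frac aR\,dR-\frac12\int_0^t\Big(\alpha^2+\frac{a^2}{R^2}\Big)ds\Big).
\]
Put $\ell=\log p$ and $g=\ell_r+a/r$. For fixed paths $X$ and $R$, the Jacobian of the map $\eta_0\mapsto\eta_t$ is
\[
\cJ=\exp\int_0^t\frac{\alpha_\eta}{X_s}\,ds .
\]
Use It\^o's formula for $\ell$ under $\QQ$ to eliminate $\int\alpha\,dX=\int\ell_x\,dX$. On $E$ this yields
\[
\log\frac{\cD}{p(X_t,R_t,\eta_t)\,\cJ}=-\int_0^tg\,dR-\int_0^t\Big(\frac{\frac12p_{xx}+\frac1xp_{x\eta}}{p}+\frac12\ell_{rr}+\frac{a^2}{2R^2}\Big)ds .
\]
By \eqref{pde}, the last integrand equals $g_r+\frac12g^2$.

Let $\hat R_s=R_{t-s}$ and $\hat g_s=g(X_{t-s},R_{t-s},\eta_{t-s})$. Brownian motion started from Lebesgue measure is invariant under time reversal. Together with the change of variable $\eta_0\mapsto\eta_t$, this shows that $\one_E\cJ\cdot\QQ=\one_E\cdot\hat\QQ$. Here $\hat\QQ$ is the measure under which $(R_t,\eta_t)$ is distributed as Lebesgue measure, $X-x_0$ and $\hat R-R_t$ are independent Brownian motions, and $\eta$ is obtained by solving its equation backwards.

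Given $(X,R_t,\eta_t)$, the process $\hat g$ is adapted to $\hat R$ until the reversed path leaves $\cO$. Comparing Riemann sums at left and right endpoints gives, on $E$,
\[
\int_0^t\hat g\,d\hat R=-\int_0^tg\,dR-\int_0^tg_r\,ds .
\]
Consequently
\[
\one_E\cD\cdot\QQ=p(X_t,R_t,\eta_t)\;\one_E\exp\Big(\int_0^t\hat g\,d\hat R-\frac12\int_0^t\hat g^2ds\Big)\cdot\hat\QQ .
\]
The stochastic exponential is a positive local martingale up to that exit time. Its product with $\one_E$ thus has conditional mean at most one, given $(X,R_t,\eta_t)$. This proves \eqref{law} with ``$\le$'' in place of ``$=$''. By Assumption \ref{ass} the two sides have the same total mass, so they are equal.

\emph{Step 3: bounded variation.} As $0<X<R$, we have $X_{\tau-}=0$. By \eqref{law}, $X$ is a Brownian motion run until its first zero, which is $\tau$. In particular $\chi_t\to\infty$ as $t\uparrow\tau$. Apply the strong law for continuous local martingales to $\int dX/X$ in the filtration of $X$, and to $\int dB^2/X$ in $(\cF_t)$. It gives
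\[
\frac{\log X_t}{\chi_t}\to-\frac12,\qquad\frac{\log N_t}{\chi_t}\to-\frac12 .
\]
By \eqref{N}, $X^{1/2}e^{\eta}$ therefore has bounded paths on $[0,\tau)$. Since $R^2/(R^2-X^2)=1+e^{\eta-u}$, formula \eqref{alpha} gives
\[
|\alpha_t|\le C\,X_t^{-3/2}\big(1+|\tan(u_t/n)|\big)
\]
with a finite random constant $C$.

The Green function of Brownian motion killed at zero is $2(x\wedge x_0)\le2x$. Hence
\begin{equation}\label{green}
\E\int_0^TX_t^{-\nu}dt\le1+\int_0^12x^{1-\nu}dx<\infty\qquad\text{for }0<\nu<2 .
\end{equation}
Also $\int|\tan(u/n)|k(u)\,du<\infty$. By \eqref{law}, the integral of $X^{-3/2}(1+|\tan(u/n)|)$ over $[0,T]$ has finite mean, so $\int_0^T|\alpha_t|\,dt<\infty$ almost surely.

Finally, $Y=X-x_0$ up to $T$, and afterwards $Y$ has the increments of $B^2$. Thus $\theta^*$ is a bridge strategy.
\end{proof}

This proves existence for $\beta>0$. The other claims rest on the fact that no pricing rule can hold the insider below $\cV$.

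\begin{proposition}\label{p:guar}
Let Assumption \ref{ass} hold, with $a\ge0$. For every pricing rule, $\sup_\theta\E[W^\theta]\ge\cV$.
\end{proposition}

\begin{proof}
Let $\tilde Y$ be an adapted process which is a Brownian motion in its own filtration, and such that $\tilde Y-B^2$ has bounded variation. Let $\theta$ be $\tilde Y-B^2$ stopped at $T$. The process $M=\int\Pi(t,\tilde Y)\,d\tilde Y$ is a continuous square integrable martingale in the filtration of $\tilde Y$, and
\[
W^\theta=V\tilde Y_T-M_T-VB^2_T+\int_0^TP\,dB^2 .
\]
So $\theta$ is admissible and $\E[W^\theta]=\E[V\tilde Y_T]-\E[M_T]$. For $a>0$ use $\theta^*$. Then $T$ is a stopping time of $\tilde Y$, and $\E[W^\theta]=\cV$.

For $a=0$ we have $R=x_0+B^1$ up to $\tau$. Let $\delta=1/m$ for an integer $m$, and set $\tilde Y=B^2$ on $[0,\delta]$. On $[j\delta,(j+1)\delta)$, for $1\le j<m$, set
\[
d\tilde Y_t=dB^2_t+\frac{\tilde Y_{j\delta}+B^1_{j\delta}-B^1_{(j-1)\delta}-\tilde Y_t}{(j+1)\delta-t}\,dt .
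\]
The pieces are independent Brownian bridges with independent $N(0,\delta)$ increments, and their drifts are integrable. So $\tilde Y$ is of the required kind.

Since $\tilde Y_{(j+1)\delta}=B^2_\delta+B^1_{j\delta}$, we have $\tilde Y\to B^1$ uniformly in probability as $\delta\to0$. Hence $\tilde T=\inf\{t:\tilde Y_t=-x_0\}\wedge1$ tends to $T$ in probability. The law of $(\tilde Y,M)$ does not depend on $\delta$, and $\E[M_{\tilde T}]=0$. Path continuity and uniform integrability now give $\E[M_T]\to0$ and $\E[V\tilde Y_T]\to\E[VB^1_T]=\cV$.
\end{proof}

\begin{proposition}\label{p:any}
Under Assumption \ref{ass}, every equilibrium has properties 1--3 of Theorem \ref{th:main}, and $A=I-B^2$ has bounded variation on compact subintervals of $[0,T)$. If $\Vol(\theta)<\infty$, then:
\begin{enumerate}
\item $\Vol(A)\le2\Vol(\theta)$;
\item $A=\theta$ if the equilibrium is inconspicuous;
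\item $A$ is absolutely continuous if $\theta$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
I use two standard facts \cite{Pr}. A semimartingale remains one in any smaller filtration to which it is adapted. Its brackets, and the integrals of bounded processes predictable in the smaller filtration, are the same in both filtrations.

Since $\bar P_T=V$, integration by parts in $(\cF^M_t)$ gives
\[
VY_T-\int_0^T\bar P_{t-}\,dY_t-[\bar P,Y]_T=\int_0^TY_{t-}\,d\bar P_t .
\]
The right side has mean zero by the Burkholder--Davis--Gundy inequality, as $\sup|Y|\in L^2$ and $\bar P$ is bounded. Comparing with \eqref{wealth},
\begin{equation}\label{cov}
\E[W^\theta]=\E\big[[\bar P,Y]_T-[P,\theta]_T\big],
\end{equation}
where $[P,\theta]=0$ if $\theta$ is continuous with bounded variation.

\emph{Case 1: $\theta$ has bounded variation.} Let $\theta^c=\theta-\sum\Delta\theta$. The process $B^2+\theta^c=Y-\sum\Delta Y$ is a continuous $(\cF^M_t)$-semimartingale with quadratic variation $t$. Write it as $I+C$, with $I$ an $(\cF^M_t)$-Brownian motion and $C$ continuous with bounded variation. Then \eqref{cov} reads $\E[W^\theta]=\E[\bar P,I]_T=\E[VI_T]$.

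\emph{Case 2: otherwise.} By admissibility $\bar P$ is an $(\cF_t)$-semimartingale. Write its continuous martingale part in $(\cF_t)$ as $\int\lambda_1dB^1+\int\lambda_2dB^2$, and let $\lambda=(\lambda_1^2+\lambda_2^2)^{1/2}$. As $[\bar P]^c=\int\lambda^2dt$, we may take $\lambda$ to be $(\cF^M_t)$-predictable. Enlarge $(\cF^M_t)$ by an independent Brownian motion. In this filtration the continuous martingale part of $\bar P$ is $\int\lambda\,dI$ for a Brownian motion $I$, and \eqref{cov} gives
\begin{equation}\label{kw}
\E[W^\theta]=\E\int_0^T\lambda_2\,dt\le\E\int_0^T\lambda\,dt=\E[VI_T].
\end{equation}

In both cases, Propositions \ref{p:guar} and \ref{p:ver} give
\[
\cV\le\E[W^\theta]\le\E[VI_T]\le\cV .
\]
So equality holds throughout, $T$ is the first passage time of $I$ capped at $1$, and $P_t=H^*(I_t,t)$ for $t<T$. In particular $I_t$ is $\cF^M_t$-measurable on $\{t<T\}$. On this event, for $s<1-t$,
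\[
\PP(\tau\le t+s\,|\,\cF^M_t)=G_0\big((x_0+I_t)^2/2s\big).
\]
Property 3 now follows from \eqref{hit} and Lemma \ref{l:mix}.

In Case 2, equality in \eqref{kw} forces $\lambda_1=0$ and $\lambda_2=\lambda=H^*_y(I_t,t)$ before $T$. Inverting $H^*$ shows that $I$ is locally an $(\cF_t)$-semimartingale on $[0,T)$, with martingale part $B^2$. In Case 1, $A=\theta^c-C$. So $A$ has locally bounded variation in both cases.

If $\Vol(\theta)<\infty$ we are in Case 1, and $\E\int h\,dC=\E\int h\,d\theta^c$ for every bounded $(\cF^M_t)$-predictable $h$. Taking $h=dC/|dC|$ gives $\Vol(C)\le\Vol(\theta)$. If $\theta$ is absolutely continuous, multiply this $h$ by the indicator of a predictable $dt\,d\PP$-null set carrying the singular part of $dC$. This shows that the singular part vanishes. In an inconspicuous equilibrium $Y=I$, so $A=\theta$.
\end{proof}

To finish the proof of Theorem \ref{th:main}, suppose that an equilibrium exists for $\beta=0$. Then $\Lambda(x,\cdot)$ is the point mass at $x$, so $R=x_0+I$ on $[0,T)$. Hence $A=B^1-B^2$ has locally bounded variation, which is false. \qed

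\section{Trading Volume and the Markovian Equilibrium}\label{s:vol}

Let $a>0$. Define
\[
q(s)=c\,s(1-s^2)^{a-1},\qquad q^*=\sup_{0<s<1}q(s),\qquad\kappa=\E\int_0^T\frac{dt}{X_t}.
\]
Here $X$ is a Brownian motion from $x_0$ and $T$ is its first zero capped at $1$, so $\kappa<\infty$ by \eqref{green}. For $a<1$ we have $q^*=\infty$. For $a=1$ we have $q(s)=s$ and $q^*=1$. For $a>1$ the supremum is attained at $s^*=(2a-1)^{-1/2}$.

\begin{theorem}\label{th:vol}
Let $\beta>0$ and let Assumption \ref{ass} hold. Every equilibrium of the bond market has $\Vol(\theta)\ge\kappa q^*$, and every inconspicuous one has
\begin{equation}\label{lb}
\Vol(\theta)\ge2\kappa q^* .
\end{equation}
With $X=x_0+Y$, there are three regimes.
\begin{enumerate}
\item If $\beta<2/3$, every equilibrium has infinite expected volume.
\item If $\beta>2/3$, the rule $H^*$ and the pure strategy $d\theta_t=\alpha_0(X_t,R_t)\,dt$ form an inconspicuous equilibrium with equality in \eqref{lb}.
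\item If $\beta=2/3$, the same is true of the pure strategy
\begin{equation}\label{refl}
d\theta_t=\frac{dt}{X_t}-dL_t,\qquad X\le R,\qquad\int_0^T(R_t-X_t)\,dL_t=0,
\end{equation}
where $L$ is continuous and nondecreasing. Every equilibrium with an absolutely continuous strategy has infinite expected volume.
\end{enumerate}
\end{theorem}

In the critical case the insider buys steadily, and sells only at the instants when the market's lower bound on the firm value is exact. The lower bounds come from an identity for her net sales while the firm value is close to that bound.

\begin{proposition}\label{p:id}
Under the assumptions of Theorem \ref{th:vol}, consider an equilibrium with $\Vol(\theta)<\infty$. Let $I$ and $A$ be as in Proposition \ref{p:any}, and put $X=x_0+I$ and $S_t=X_t/R_t$. Then
\begin{equation}\label{id}
\E\int_0^T\one_{\{S_t>s\}}\,dA_t=-\kappa\,q(s),\qquad0<s<1 .
\end{equation}
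\end{proposition}

\begin{proof}
On $\{t<T\}$, the conditional law of $S_t$ given $\cF^M_t$ is that of $S$. By continuity $0<S_t\le1$ for all $t<T$.

Let $\varphi\in C^2[0,1]$ vanish near $0$. Put $\Theta_t=R_t\varphi(S_t)$ for $t<\tau$, and $\Theta_t=0$ afterwards. Then $|\Theta_t|$ is at most a constant times $X_{t\wedge T}$, so $\Theta$ is continuous. Moreover, for $t<1$,
\[
\E[\Theta_t]=\E[X_{t\wedge T}]\,\E[\varphi(S)/S]=x_0\,\E[\varphi(S)/S].
\]
Hence $\E[\Theta_T]=\E[\Theta_0]$. On the other hand, by \eqref{R} and $dX=dB^2+dA$,
\[
d\Theta_t=\varphi'\,(dB^2_t+dA_t)+(\varphi-S_t\varphi')\,dB^1_t+\frac{S_t}{X_t}\Big\{\frac{1+S_t^2}2\varphi''-a(\varphi-S_t\varphi')\Big\}dt,
\]
with $\varphi$ and its derivatives evaluated at $S_t$. The Brownian integrands are bounded, $\Vol(A)<\infty$ and $\kappa<\infty$. Taking expectations,
\[
\E\int_0^T\varphi'(S_t)\,dA_t=-\kappa\int_0^1q(s)\Big\{\frac{1+s^2}2\varphi''-a(\varphi-s\varphi')\Big\}ds .
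\]
Now $-aq=\frac c2\frac d{ds}(1-s^2)^a$ and $(\varphi-s\varphi')'=-s\varphi''$. Integration by parts gives
\[
-a\int_0^1q\,(\varphi-s\varphi')\,ds=\int_0^1q\,\frac{1-s^2}2\,\varphi''\,ds .
\]
Therefore $\E\int_0^T\varphi'(S_t)\,dA_t=-\kappa\int_0^1q\varphi''\,ds$. Let $\varphi'$ be nondecreasing and tend to $\one_{(s,1]}$ to obtain \eqref{id}.
\end{proof}

\begin{proposition}\label{p:markov}
Let Assumption \ref{ass} hold. For $a>1$ there is a pure bridge strategy with $d\theta_t=\alpha_0(X_t,R_t)\,dt$, where $X=x_0+Y$. For $a=1$ there is one satisfying \eqref{refl}. Both have finite expected volume.
\end{proposition}

\begin{proof}
\emph{The case $a>1$.} Let $X^n$ be the process of Lemma \ref{l:key} with parameter $n$, continued after $T$ with the increments of $B^2$. Let $\epsilon^n_t$ be the tangent term in \eqref{alpha}. Since $a>1$, we have $\E[(1-S^2)^{-1}]<\infty$. By \eqref{law},
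\[
\E\int_0^T|\epsilon^n_t|\,dt=O(1/n),\qquad\E\int_0^T|\alpha_0(X^n_t,R_t)|\,dt<\infty .
\]
The function $\alpha_0(\cdot,r)$ is decreasing on $(0,r)$, so
\[
\sup_{t\le1}|X^n_t-X^m_t|\le\int_0^T(|\epsilon^n_t|+|\epsilon^m_t|)\,dt .
\]
Thus $X^n$ converges uniformly, in $L^1$, to a process $X$ with the law of a Brownian motion from $x_0$. As $X_\tau=0$ on $\{\tau\le1\}$, equality of laws shows that $T$ is the first zero of $X$ capped at $1$.

On $\{t<T\}$, the law of $(X^n_t,R_t)$ does not depend on $n$, and so it is also the law of $(X_t,R_t)$. In particular $0<X_t<R_t$ for almost every $t<T$. The processes $\alpha_0(X^n,R)$ are uniformly integrable for $\one_{\{t<T\}}dt\,d\PP$ and converge in measure to $\alpha_0(X,R)$. Hence $dX=dB^2+\alpha_0(X,R)\,dt$ on $[0,T]$, with finite expected volume.

By monotonicity, given the paths of $(R,B^2)$ up to any time, this equation has at most one such solution up to that time. So $X$ is a nonanticipating function of $(R,B^2)$, and the strategy is pure.

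\emph{The case $a=1$.} For $b>1$, mark with the superscript $b$ the objects just constructed with $b$ in place of $a$. The process
\[
L^b_t=x_0+B^2_t+\int_0^{t\wedge T^b}\frac{ds}{X^b_s}-X^b_t
\]
is nondecreasing, $X^b\le R^b$ on $[0,T^b]$, and
\[
\int_0^{T^b}(R^b-X^b)\,dL^b=2(b-1)\int_0^{T^b}\frac{X^b}{R^b+X^b}\,dt\le b-1 .
\]
The law of $\big(X^b,\ T^b,\ \int_0^{\cdot\wedge T^b}ds/X^b_s\big)$ does not depend on $b$. Also $(R^b,\tau^b,B^2)$ converges in law to $(R,\tau,B^2)$ as $b\downarrow1$. Indeed, in the clock $\int dt/(R^b)^2$, the process $R^b$ is $R^b_0\exp(\tilde B_s-(b+\frac12)s)$ for a Brownian motion $\tilde B$, and this representation is continuous in $(b,R^b_0)$.

Along a subsequence all these objects therefore converge jointly in law, in the uniform topology. In the limit $X$ is a Brownian motion whose first zero, capped at $1$, is $\tau\wedge1$, and \eqref{refl} holds.

For two solutions $X,X'$ of \eqref{refl} with the same $(R,B^2)$,
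\[
\tfrac12d(X-X')^2=(X-X')\Big(\frac1X-\frac1{X'}\Big)dt-(X-X')(dL-dL')\le0 .
\]
So $X$ is again a nonanticipating function of $(R,B^2)$, and it defines a pure bridge strategy on the original space. Finally $\E[\theta_T]=0$ gives $\E[L_T]=\kappa$, so $\Vol(\theta)\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vol}]
For the lower bounds we may assume $\Vol(\theta)<\infty$. Since $\E[A_T]=0$, identity \eqref{id} also gives $\E\int_0^T\one_{\{S_t\le s\}}dA_t=\kappa q(s)$. Hence $\Vol(A)\ge2\kappa q^*$. Both lower bounds, and part 1, now follow from Proposition \ref{p:any}.

The strategies of Proposition \ref{p:markov} give inconspicuous equilibria by Proposition \ref{p:ver}. For $a>1$, $\alpha_0$ is positive when $S_t<s^*$ and negative when $S_t>s^*$. So \eqref{id} gives $\Vol(\theta)=2\kappa q(s^*)$. For $a=1$, the bound $\Vol(\theta)\le2\kappa$ matches \eqref{lb}.

Lastly, take any equilibrium with $a=1$ and $\Vol(\theta)<\infty$. Letting $s\uparrow1$ in \eqref{id} gives
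\[
\E\int_0^T\one_{\{S_t=1\}}\,dA_t=-\kappa<0 .
\]
The set $\{t<T:S_t=1\}$ is almost surely Lebesgue null, because $S$ has a density. So $A$ is not absolutely continuous, and by Proposition \ref{p:any} neither is $\theta$.
\end{proof}

\section{General Priors and Payoffs}\label{s:gen}

In this section Assumption \ref{ass} is dropped, and $v$ is any positive random variable. The firm value and the payoff are
\[
dZ_t=\sigma_z(t)Z_t^\beta\,dB^1_t,\qquad V=f(Z_1)\one_{\{\tau>1\}} .
\]
For $\beta=0$ this is the firm value of \cite{D} with a bankruptcy barrier, placed at zero by a translation.

\begin{theorem}\label{th:gen}
Let $\sigma_z$ be positive and Lipschitz on $[0,1]$, let $f$ be a positive Borel function on $(0,\infty)$, and let $\E[V^2]<\infty$. If there is an equilibrium with a harmonic pricing rule, then $\beta>0$. If in addition its strategy has finite expected volume, then $\beta\ge2/3$.
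\end{theorem}

Since $H^*$ is harmonic, Theorems \ref{th:main} and \ref{th:vol} show that neither conclusion can be strengthened.

\begin{proof}
\emph{Step 1: the price does not jump at bankruptcy.} Write $1/w(t)=\sum_{i=1}^mc_i\one_{\{t\le t_i\}}$ with $c_i>0$ and $0<t_1<\dots<t_m=1$, and let $T_i=\tau\wedge t_i$. The martingale $F_t=\E[V|\cF_t]$ is continuous. Put $J_t(y)=F_ty-\psi(y,t)$. By \eqref{ito}, every admissible strategy satisfies
\begin{equation}\label{gen}
\E[W^\theta]=\E\sum_ic_i\big\{\psi(0,0)+J_{T_i}(\xi_{T_i})-K_{T_i}\big\}.
\end{equation}

Let $y^n_t$ maximize $J_t(y)-y^2/n^3$ over $[-n,n]$. By strict concavity $y^n$ is a continuous adapted process. For $\epsilon\in(0,1)$, let the insider keep $\xi$ within distance $\epsilon$ of $(1\wedge t/\epsilon)\,y^n_t$ by two-sided Skorokhod reflection. This strategy is continuous with bounded variation. It is admissible because $\xi$ and $P$ are bounded.

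Letting $\epsilon\to0$ and then $n\to\infty$ shows that the supremum of \eqref{gen} is
\[
\E\sum_ic_i\big\{\psi(0,0)+\sup_yJ_{T_i}(y)\big\}.
\]
In equilibrium it is finite and attained. Hence $K_T=0$, and $\xi_T$ maximizes $J_T$. So $\theta$ is continuous with bounded variation. On $\{\tau<1\}$ we have $F_\tau=0$, and therefore $H(\xi_\tau,\tau)=0$.

\emph{Step 2: bankruptcy is a first passage time of $Y$.} By Step 1, $\bar P_t=H(\xi_{t\wedge\tau},t\wedge\tau)$ for $t<1$. It\^o's formula gives $d\bar P=wH_y\,dY$ up to and including $\tau$. Since $H_y>0$, $Y$ is an $(\cF^M_t)$-Brownian motion. As $f>0$, the nonnegative martingale $\bar P$ is strictly positive on $[0,T)$.

Because $\PP(\tau<t_1)>0$, the function $H(\cdot,t')$ has a zero for some $t'\in(0,t_1)$. By the implicit function theorem there are $t''\in(t',t_1)$ and a $C^1$ function $b$ with $H(w(t)b(t),t)=0$ on $[t',t'']$. On this interval put $X=Y-b$. On $\{\tau>t'\}$, the time $\tau\wedge t''$ is the first zero of $X$ capped at $t''$.

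\emph{Step 3: the lower edge of the market's beliefs.} Fix $t\in(t',t'')$ and work on $\{t<\tau\}$. Let $\pi_t$ be the conditional law of $R_t$ given $\cF^M_t$. The constants in this step may depend on $t$ and on the sample point.

Compare $b$ on $[t,t+\epsilon]$ with the flat barriers $b(t)\pm\epsilon\max|b'|$. As $\epsilon\downarrow0$ this gives
\[
\PP(\tau\le t+\epsilon\,|\,\cF^M_t)\asymp\epsilon^{1/2}e^{-X_t^2/2\epsilon}.
\]
Let $\delta=\int_t^{t+\epsilon}\sigma_z^2\,ds$ and $r_*=\sigma_z(t)X_t$. Since $\sigma_z$ is positive and Lipschitz, $1/\epsilon=\sigma_z^2(t)/\delta+O(1)$. After a deterministic time change, \eqref{hit} therefore yields
\begin{equation}\label{asy}
\int G_a(r^2/2\delta)\,\pi_t(dr)\asymp\delta^{1/2}e^{-r_*^2/2\delta}.
\end{equation}
Recall that $G_a(y)\asymp y^{a-1/2}e^{-y}$ for $y\ge1$. The upper bound in \eqref{asy} shows that $\pi_t$ is carried by $[r_*,\infty)$. The lower bound then gives
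\[
\liminf_{\delta\downarrow0}\ \delta^{-a}\int r^{2a-1}e^{-(r^2-r_*^2)/2\delta}\,\pi_t(dr)>0 .
\]
For $r\ge r_*$ and $\delta\le1$, the integrand is at most a constant times $e^{-r_*(r-r_*)/2\delta}$. Consequently the gap $D=R-\sigma_zX$ is nonnegative, and
\begin{equation}\label{edge}
\liminf_{h\downarrow0}\ h^{-a}\,\E\big[e^{-D_t/h}\,\big|\,\cF^M_t\big]>0\quad\text{almost surely on }\{t<\tau\}.
\end{equation}

\emph{Step 4: the gap cannot spend so much time near zero.} On $[t',t'']\cap[0,\tau)$,
\[
dD=\sigma_z(dB^1-dB^2)-\sigma_z\,d\theta+\Big(\sigma_zb'-\sigma_z'X-\frac{a\sigma_z^2}R\Big)dt .
\]
Thus $d[D]=2\sigma_z^2\,dt$, and by the occupation times formula the zero set of $D$ is Lebesgue null. If $a=0$, however, \eqref{edge} says that $\PP(D_t=0,\ t<\tau)>0$ for every $t\in(t',t'')$. Hence $a>0$.

Suppose now that $\Vol(\theta)<\infty$. On $\{\tau>t'\}$, let $\zeta$ be the first time from $t'$ on at which $X\notin(1/n,n)$, capped at $t''$. Elsewhere let $\zeta=t'$. This is an $(\cF^M_t)$-stopping time, and $\PP(\zeta>t')>0$ for large $n$.

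On $[t',\zeta)$ we have $R\ge\sigma_z/n$, so the drift of $D$ has integrable variation there. The function $z\mapsto he^{-z/h}$ is bounded by $h$ on $[0,\infty)$, and its derivative is bounded by $1$. Applying It\^o's formula to it gives
\[
\sup_{0<h<1}\ \E\int_{t'}^{\zeta}\frac{\sigma_z^2(t)}h\,\E\big[e^{-D_t/h}\,\big|\,\cF^M_t\big]\,dt<\infty .
\]
If $a<1$, the integrand tends to infinity as $h\downarrow0$ by \eqref{edge}. This contradicts Fatou's lemma, so $a\ge1$.
\end{proof}

\section{Conclusion}\label{s:concl}

An insider does not need advance notice of bankruptcy for a Kyle--Back equilibrium to exist. For a bond with the Brownian default law, what matters is how fast the volatility of the firm value vanishes at the barrier. Every elasticity in $(0,1)$ gives an equilibrium, and an elasticity of at least $2/3$ is necessary and sufficient for finite expected volume. With harmonic pricing rules, the same restrictions bind for every prior and for stocks as well as bonds.

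Three questions are left open. Existence has been proved only for the bond and for the priors of Assumption \ref{ass}, and it would be of interest to go beyond them. For other priors, I do not know whether a non-harmonic pricing rule can restore equilibrium when $\beta=0$. Finally, for $0<\beta<2/3$ the strategy constructed here uses one private random draw at time zero, and I do not know whether it can be dispensed with.

\appendix
\section{Proof of Equation (\ref{pde})}\label{app}

Write $Q=r^2-x^2$, $\mu=a-1$ and $l=\log\Lambda$. Then $u_\eta=1$ and
\[
u_x=-\frac{2r^2}{xQ}=-\frac{2x}Q-\frac2x,\qquad u_r=\frac{2r}Q,\qquad l_x=\frac1x-\frac{2\mu x}Q,\qquad l_r=-\frac{2a}r+\frac{2\mu r}Q .
\]
The left side of \eqref{pde} minus the right side equals $\Lambda\,(C_2k''+C_1k'+C_0k)$, where
\begin{align*}
C_2&=\tfrac12u_x^2+\frac{u_x}x-\tfrac12u_r^2,\\
C_1&=l_x\Big(u_x+\frac1x\Big)-\Big(l_r+\frac ar\Big)u_r+\tfrac12(u_{xx}-u_{rr}),\\
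2C_0&=(l_{xx}+l_x^2)-\Big(l_{rr}+l_r^2+\frac{2al_r}r-\frac{2a}{r^2}\Big).
\end{align*}
First,
\[
C_2=\frac{2r^2}{x^2Q^2}\,(r^2-Q-x^2)=0 .
\]
This is equivalent to the identity $u_x(u_x+1/x)=\frac12(u_x^2+u_r^2)$ used in Lemma \ref{l:key}. Next,
\[
l_x\Big(u_x+\frac1x\Big)=-\frac1{x^2}+\frac{2\mu-2}Q+\frac{4\mu x^2}{Q^2},\qquad
\Big(l_r+\frac ar\Big)u_r=-\frac{2a}Q+\frac{4\mu r^2}{Q^2},
\]
and $\frac12(u_{xx}-u_{rr})=1/x^2$. Hence $C_1=(2a-2-2\mu)/Q=0$. Finally, the two brackets in $2C_0$ are
\[
-\frac{6\mu}Q+\frac{4\mu(\mu-1)x^2}{Q^2}\qquad\text{and}\qquad\frac{2\mu-4a\mu}Q+\frac{4\mu(\mu-1)r^2}{Q^2}.
\]
Their difference is $4\mu(a-1-\mu)/Q=0$. \qed

\end{document}
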